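# Testing linearity from random projections: a Gaussian dichotomy for curves with independent scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection tests for functional and semi-functional linear models rest on the principle that linearity is almost surely equivalent to its projected version. We show that, because the slope is unknown, this principle characterizes the Gaussian law. Among curves with independent and regular principal component scores, the projected hypothesis implies linearity, up to $L^2$ closure, if and only if the curve is Gaussian.

We then determine what is lost. Assume identically distributed scores with exponential moments and finite Fisher information, polynomially decaying spectra, bounded slopes and possibly heteroskedastic errors. Consider all tests that see each curve only through $K$ random projections, with the design known and the level conditional on the directions. For normal scores, one projection detects each fixed nonlinear departure at the rate $n^{-1/2}$. For every other score law there is a fixed departure that cannot be detected at size $\exp(-C\sqrt{\log n\log K})$ when $\log n\le K\le n$. Under a cumulant condition, this order of the exponent is attained when $(\log n)^2\le K\le n$.

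If normal scores are perturbed by bounded upward jumps, however rare, no fixed number of projections has power against any centered $n^{-1/2}$ alternative. Tests that fit the slope on the whole curves are not subject to these bounds.

## 1 Introduction

Regression on a random curve is a central topic of functional data analysis; see Ramsay and Silverman (2005) and Ferraty and Vieu (2006). When scalar covariates are recorded along with the curve, a standard choice is the semi-functional partially linear model of Aneiros-Pérez and Vieu (2006),
$$
Y=Z^\top\beta+m(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid Z,X)=0, \tag{1}
$$
where $X$ takes values in a separable Hilbert space $\mathcal H$. Writing $X^\rho=\langle X,\rho\rangle$, one asks whether
$$
H_0:\quad m(X)=X^\rho\ \text{ a.s. for some }\rho\in\mathcal H. \tag{2}
$$

Many tests of (2) descend from the marked empirical process of Stute (1997) and the projection idea of Escanciano (2006). Functional projection tests include those of Patilea et al. (2012) and García-Portugués et al. (2014). Cuesta-Albertos et al. (2019) proposed to draw a direction $h$ from a Gaussian measure and to test
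$$
H_0^h:\quad \mathbb E\{m(X)-X^\rho\mid X^h\}=0\ \text{ a.s. for some }\rho\in\mathcal H. \tag{3}
$$
Feng, Li and Song (2022) carried this method over to model (1). Both papers treat (2) and (3) as equivalent for almost every $h$, and the second concludes that finitely many random projections characterize linearity.

The justification is a sharp Cramér–Wold theorem (Cuesta-Albertos et al., 2007), which concerns one fixed residual. In (3), however, the slope may be chosen after the direction has been drawn. Infinitely many parameters are then available to match one function of one real variable. This paper determines what the projections still reveal about linearity.

First, suppose that the principal component scores are independent and have regular densities. Then (3) implies linearity, up to $L^2$ closure, exactly when $X$ is Gaussian (Theorem 3.1). Otherwise one explicit nonlinear function satisfies (3) for almost every $h$.

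Second, the failure can be total. Suppose that the scores are identically distributed sums of a normal variable and bounded positive compound Poisson jumps. Then only constants, among functions of finitely many random projections, are uncorrelated with the curve (Theorem 3.2). Hence no centered $n^{-1/2}$ alternative can be detected from those projections.

Third, we find the detection boundary when the number $K$ of projections grows and they are used jointly (Theorem 3.3). Here the scores are identically distributed with exponential moments and finite Fisher information. The curve and the direction law have a common eigenbasis and polynomially decaying eigenvalues. The design is known, slopes are bounded, errors may be heteroskedastic, and the level is conditional on the directions. For normal scores the boundary is $n^{-1/2}$ already with $K=1$. For any other score law, one fixed departure has a boundary no smaller than
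$$
\exp\{-C\sqrt{\log n\,\log K}\},\qquad \log n\le K\le n .
$$
Under a cumulant condition and for $(\log n)^2\le K\le n$, a test matches this bound up to the value of $C$. Thus any polynomial rate of detection requires polynomially many projections.

These results do not make the tests of the two papers invalid. Those tests estimate the slope from the whole curves, and our theorems show that for the non-Gaussian designs above this step cannot be replaced by a few more random projections.

The closest earlier ideas come from characterization theory. Linear regression of one linear form on another characterizes normality under suitable conditions (Kagan et al., 1973), and non-normality identifies slopes that are otherwise unidentified (Reiersøl, 1950). The Gaussian half of our dichotomy is a simple consequence of linearity of Gaussian conditional means, as exploited by Brillinger (1982). Quantitative Cramér–Wold inequalities (Bobkov and Götze, 2024) compare two fixed laws and involve no nuisance slope. Tan et al. (2026) construct distribution-free projected tests in sparse high-dimensional models. We know of no earlier result on the information that projections carry about the composite hypothesis (2).

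The proofs borrow several tools: Stein kernels (Stein, 1986), cumulant expansions (Barbour, 1986), Appell polynomials (Avram and Taqqu, 1987), score function tensors (Janzamin et al., 2014) and the small-ball method (Koltchinskii and Mendelson, 2015). The linear independence of many tensor powers of random vectors is also familiar from Anderson et al. (2014).

Section 2 sets up the problem and Section 3 states the results. Section 4 draws practical consequences, Section 5 works out examples, and Section 6 lists open questions. The proofs are in the Appendix.

## 2 Methodology

Throughout, $X$ is centered and square integrable, with Karhunen–Loève expansion
$$
X=\sum_{j\ge1}\lambda_j^{1/2}\xi_je_j,\qquad \lambda_j>0,\quad \mathbb E\xi_j^2=1,
$$
where $(e_j)$ is an orthonormal basis of $\mathcal H$. We write $L^2$ for the square integrable functions of $X$, and $\mathcal L$ for the closure in $L^2$ of $\{X^\rho:\rho\in\mathcal H\}$. For $r\in L^2$, let $r^\perp$ be its component orthogonal to $\mathcal L$. We call $r$ *nonlinear* if $r^\perp\ne0$.

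### 2.1 Hypothesis projection

**Lemma 2.1** (Cuesta-Albertos et al., 2019, Theorem 2.4). *Let $\mu$ be a nondegenerate Gaussian measure on $\mathcal H$. Suppose that the moments $M_k=\mathbb E\|X\|^k$ are finite, that $\sum_kM_k^{-1/k}=\infty$, and that $\mathbb EU^2<\infty$. Then $\mathbb E(U\mid X)=0$ a.s. if and only if $\mu\{h:\mathbb E(U\mid X^h)=0\text{ a.s.}\}>0$.*

If $H_0$ fails, the lemma gives a null set of exceptional directions for each $\rho$. The equivalence of (2) and (3) needs the union of these uncountably many sets to be null. We shall see that it can have full measure.

### 2.2 Tests based on projected samples

Directions are drawn independently of the data as
$$
h_k=\sum_{j\ge1}q_j^{1/2}G_{kj}e_j,\qquad k=1,\dots,K, \tag{4}
$$
where $q_j>0$, $\sum_jq_j<\infty$, and the $G_{kj}$ are independent standard normal variables. With $G_j=(G_{1j},\dots,G_{Kj})^\top$ and $\sigma_j=(\lambda_jq_j)^{1/2}$, the projected curve is
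$$
S=(X^{h_1},\dots,X^{h_K})^\top=\sum_{j\ge1}A_j\xi_j,\qquad A_j=\sigma_jG_j\in\mathbb R^K .
$$
As in the two papers discussed above, expectations are conditional on the directions unless stated otherwise.

To separate our question from the estimation of $\beta$, we grant the true $\beta$ and put $V=Y-Z^\top\beta$. A *projected test* $\varphi$ is any test based on $n$ independent copies of $(V,S)$. It may depend on the directions, on the law of $X$ and on the alternative.

For $r\in L^2$, let $\mathcal P(r)$ consist of the laws of $(V,X)$ with the given law of $X$ and
$$
V=X^\rho+r(X)+\varepsilon,\qquad \|\rho\|\le1,\quad \mathbb E(\varepsilon\mid X)=0,\quad \mathbb E\varepsilon^2\le2 .
$$
The minimax risk of projected tests is
$$
R_{n,K}(r)=\inf_\varphi\Big\{\sup_{\mathcal P(0)}\mathbb E\varphi+\sup_{\mathcal P(r)}\mathbb E(1-\varphi)\Big\}.
$$
If it tends to one, no projected test has asymptotic power above its size. We write $R^N_{n,K}(r)$ for the risk when $\varepsilon$ is known to be standard normal and independent of $X$. Clearly $R^N_{n,K}\le R_{n,K}$, and both risks are nonincreasing in $K$.

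## 3 Asymptotic properties

### 3.1 Technical assumptions

For a centered density $f$, define its Fisher score and its Stein kernel on $\{f>0\}$ by
$$
s(x)=-\frac{f'(x)}{f(x)},\qquad \tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy .
$$
When the $\xi_j$ have the common law of a variable $\xi$, we write $\psi(z)=\log\mathbb Ee^{z\xi}$ and denote the cumulants by $\kappa_k$.

*Assumption for the characterization*

- **(A1)** The $\xi_j$ are independent. Each has a density that is absolutely continuous on $\mathbb R$, positive on an open interval and zero elsewhere. The variables $s_j(\xi_j)$ and $\tau_j(\xi_j)$ are square integrable.

*Assumptions for the detection boundary*

- **(B1)** The $\xi_j$ are i.i.d., $\mathbb Ee^{t|\xi|}<\infty$ for some $t>0$, and $\xi$ has an absolutely continuous density with $\mathbb Es(\xi)^2<\infty$.
- **(B2)** $\lambda_j\asymp j^{-a}$ and $q_j\asymp j^{-a'}$ with $a,a'>1$. Hence $\sigma_j\asymp j^{-b}$, where $b=(a+a')/2>1$.
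- **(B3)** There is $c>0$ such that $|\kappa_{2k}|\ge c^k$ for all $k\ge2$.

*Assumption for total failure*

- **(C1)** The $\xi_j$ are i.i.d. with
$$
\psi(z)=\tfrac12\omega^2z^2+\int(e^{zy}-1-zy)\,\nu(dy),
$$
where $\omega>0$ and $\nu$ is a nonzero finite measure on $\mathbb R\setminus\{0\}$ with bounded support.

The logistic and Laplace laws, and gamma laws of shape greater than two, satisfy (A1) and (B1) after standardization. Assumption (B3) is used only for the upper bound. It holds for every non-normal infinitely divisible law with exponential moments, since then $\kappa_{2k}=\int y^{2k}\nu(dy)$ for $k\ge 2$. Under (C1) the jump intensity may be arbitrarily small.

### 3.2 The projected null hypothesis

**Theorem 3.1.** *Assume (A1), and let $\mu$ be a nondegenerate Gaussian measure on $\mathcal H$. The following statements are equivalent.*

*(i) $X$ is Gaussian.*

*(ii) Every $m\in L^2$ for which $H_0^h$ holds on a set of positive $\mu$-measure belongs to $\mathcal L$.*

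*More precisely, if $\xi_i$ is not normal and $j\ne i$, then*
$$
m(X)=\tau_i(\xi_i)\,s_j(\xi_j) \tag{5}
$$
*is nonlinear, and it satisfies $H_0^h$ for every $h$ with $\langle h,e_i\rangle\ne0$. The slope is*
$$
\rho(h)=\frac{\lambda_j^{1/2}\langle h,e_j\rangle}{\lambda_i\langle h,e_i\rangle}\,e_i .
$$

To describe everything that the projections can test, put
$$
\mathcal T=\{g:\ \mathbb Eg(S)^2<\infty,\ \ \mathbb E[g(S)X]=0\}.
$$
This is the orthogonal complement of $\{\mathbb E(X^\rho\mid S):\rho\in\mathcal H\}$. The equations $\mathbb E[Vg(S)]=0$, $g\in\mathcal T$, are therefore the moment restrictions on $(V,S)$ that are free of the slope. Constants always belong to $\mathcal T$.

**Theorem 3.2.** *Assume (C1) and fix $K$. For almost all directions drawn as in (4), the following hold.*

*(i) If $\kappa_k\ne0$ for all $k\ge3$, in particular if all jumps are positive, then $\mathcal T$ contains only the constants.*

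*(ii) If $\nu$ is symmetric, then $\mathcal T$ consists exactly of the even functions.*

*The same conclusions hold for $K=1$ and every $h\ne0$ if, instead, $\mathcal H=L^2[0,1]$ and $X$ is the Lévy process with the exponent $\psi$ of (C1).*

### 3.3 Asymptotic power

**Corollary 3.1.** *In the setting of Theorem 3.2, let $r\in L^2$ have mean zero in case (i), or be odd in case (ii). Then, for the directions covered by the theorem and every $t>0$,*
$$
R^N_{n,K}(tn^{-1/2}r)\to1 .
$$

The next theorem is our main quantitative result. It allows $K=K_n$ to grow. Write
$$
L_{n,K}=\sqrt{\log n\,\log K}.
$$
Convergence in probability refers to the draw of the directions.

**Theorem 3.3.** *Assume (B1) and (B2).*

*(i) Suppose that $\xi$ is normal and $r\in L^2$ is nonlinear. If $\theta_n\le1$ and $n^{1/2}\theta_n\to\infty$, then $R_{n,1}(\theta_nr)\to0$ almost surely.*

*(ii) Suppose that $\xi$ is not normal. Fix $l\ge2$ with $\kappa_{l+1}\ne0$, and let*
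$$
r_0(X)=s(\xi_1)\cdots s(\xi_l). \tag{6}
$$
*Then $r_0$ is nonzero and orthogonal to $\mathcal L$. There is $C_0<\infty$ such that, for $\log n\le K\le n$ and $0\le\theta_n\le\exp(-C_0L_{n,K})$,*
$$
R_{n,K}(\theta_nr_0)\to1\quad\text{in probability}.
$$
*If moreover $\mathbb Es(\xi)^4<\infty$, then $R^N_{n,K}(n^{-1/4}\theta_nr_0)\to1$ in probability.*

*(iii) Suppose that (B3) holds. There is $c_0>0$ with the following property. For every nonlinear $r\in L^2$ depending on finitely many scores, for $(\log n)^2\le K\le n$ and for $\exp(-c_0L_{n,K})\le\theta_n\le1$,*
$$
R_{n,K}(\theta_nr)\to0\quad\text{in probability}.
$$

**Remark 3.1.** Under (B1)–(B3), the detection boundary $\theta^*_{n,K}$ in the direction $r_0$ satisfies
$$
\log(1/\theta^*_{n,K})\asymp\sqrt{\log n\,\log K},\qquad (\log n)^2\le K\le n .
$$
By monotonicity in $K$, part (ii) also shows that $K=n^{o(1)}$ projections cannot detect $n^{-\delta}r_0$ for any $\delta>0$. If $\mathbb Es(\xi)^4<\infty$, even known normal errors do not restore the rate $n^{-1/2}$ unless $K$ exceeds a fixed power of $n$.

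**Remark 3.2.** The square root has a simple source. Small non-normal scores leave a trace of order $|A_j|^l$ in $S$. A combination of about $K^{d}$ of them can imitate $r_0$ and cancel all other terms up to degree $d$. The error is then $K^{-\Theta(d^2)}$ and the slope has norm $K^{\Theta(d)}$. The imitation becomes undetectable when $d^2\log K\asymp\log n$.

**Remark 3.3.** Part (ii) remains true if the test also sees a fixed number $k$ of leading scores, with $r_0$ replaced by $s(\xi_{k+1})\cdots s(\xi_{k+l})$. Indeed, those scores can be subtracted from $S$, and they are independent of the rest. If $Z$ is independent of $(X,\varepsilon)$, the lower bounds also cover tests based on $(Y,Z,S)$.

## 4 Practical aspects

### 4.1 The role of the fitted slope

The correct form of hypothesis projection fixes the slope first. Under the conditions of Lemma 2.1,
$$
m\in\mathcal L\iff \mu\{h:\mathbb E(m^\perp\mid X^h)=0\text{ a.s.}\}>0 .
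$$
Residuals from a least squares fit on the whole curves aim at this statement, and such tests lie outside the class of Section 2.2. In case (i) of Theorem 3.2, any power they have against centered $n^{-1/2}$ alternatives requires information about the curves beyond $S$.

### 4.2 Distribution-free transforms

One might hope to avoid the bootstrap through the innovation transform of Khmaladze (1981) and Stute et al. (1998). Applied to one projection with the projected scores $\mathbb E(X\mid X^h)$, it replaces the indicator weights by a family of functions in $\mathcal T$ with nontrivial orthogonal increments.

In case (i) of Theorem 3.2 no such family exists, since $\mathcal T$ is one-dimensional. For the non-Gaussian designs of Theorem 3.1, every function in $\mathcal T$ is uncorrelated with the alternative (5), for almost every direction. A transformed process of this kind therefore has zero drift under that alternative.

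### 4.3 Number of projections

Any rule that merges the $p$-values of $K$ projected tests is itself a projected test. The lower bounds thus apply to false discovery rate merging and to every other combination rule. They also apply when curves are stored or released only as random linear sketches of the form (4).

## 5 Examples

*Exponential scores.* Let the $\xi_j+1$ be independent standard exponential variables, and put $\alpha_j=\lambda_j^{1/2}\langle h,e_j\rangle$. If $\alpha_1\ne\alpha_2$, then
$$
\mathbb E(\xi_1\xi_2\mid X^h)=\mathbb E\Big(\frac{\alpha_1\xi_2-\alpha_2\xi_1}{\alpha_2-\alpha_1}\ \Big|\ X^h\Big).
$$
To check this, multiply both sides by $e^{zX^h}$ with $z$ imaginary and take expectations. Since $\psi'(z)=z/(1-z)$, the claim reduces to
$$
(\alpha_2-\alpha_1)\psi'(\alpha_1z)\psi'(\alpha_2z)=\alpha_1\psi'(\alpha_2z)-\alpha_2\psi'(\alpha_1z).
$$
So a plain quadratic interaction satisfies (3) for almost every direction.

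*Logistic scores.* Here $\kappa_4\ne0$, and $r_0$ is a multiple of $\prod_{i\le3}\tanh\{\pi\xi_i/(2\sqrt3)\}$. This function is bounded and smooth. From the first three scores it is detected at the rate $n^{-1/2}$, by correlating $V$ with $r_0$. From random projections its boundary is the one in Remark 3.1.

*Jump diffusion.* Let $X$ be a Brownian motion plus an independent compensated Poisson process of any positive intensity. For every $h\ne0$, each centered square integrable function of $X^h$ is an $L^2$ limit of projected linear regressions. At intensity zero, only multiples of $X^h$ are.

## 6 Concluding remarks

For the independent-score designs studied here, the reduction of linearity to a hypothesis about one random projection is a Gaussian phenomenon. Three questions remain open.

(a) The constants $c_0$ and $C_0$ in Theorem 3.3 are not matched.

(b) With known normal errors our lower bound carries the extra factor $n^{-1/4}$. We have not determined the boundary in that smaller model.

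(c) Apart from the Lévy processes in Theorem 3.2, our non-Gaussian results assume independent scores. It would be useful to know which dependent designs admit hypothesis projection.

# Appendix

Constants $C$ may change from line to line and never depend on $n$, $K$, $d$ or $J$. We write $\partial_v$ for the derivative in the direction $v$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A *test function* is a smooth function with compact support.

## A Auxiliary lemmas

**Lemma A.1.** *Under (B1), for $d\ge1$ and $\phi\in C^{d+1}(\mathbb R)$ with bounded $(d+1)$st derivative,*
$$
\Big|\mathbb E\,\xi\phi(\xi)-\sum_{k=1}^d\frac{\kappa_{k+1}}{k!}\mathbb E\phi^{(k)}(\xi)\Big|\le C^d\sup|\phi^{(d+1)}| .
$$

*Proof.* Compare coefficients in $\mathbb E\,\xi e^{z\xi}=\psi'(z)\mathbb Ee^{z\xi}$. This shows that the left side vanishes for polynomials of degree at most $d$. We may therefore subtract from $\phi$ its Taylor polynomial at zero. Then
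$$
|\phi^{(k)}(x)|\le\sup|\phi^{(d+1)}|\,\frac{|x|^{d+1-k}}{(d+1-k)!},\qquad 0\le k\le d .
$$
The exponential moment gives $\mathbb E|\xi|^k\le C^kk!$ and $|\kappa_k|\le C^kk!$, and the claim follows. ∎

**Lemma A.2.** *Assume (B2), fix $l\ge 1$, and let $l\le d\le K$ and $J=K^{4d}$. With probability tending to one as $K\to\infty$, uniformly in $d$, there are numbers $c_j$, $J\le j<2J$, such that $\sum_j|c_j|\le J^{bl+1}$ and*
$$
\sum_jc_jQ(A_j)=\partial_{A_1}\cdots\partial_{A_l}Q(0) \tag{7}
$$
*for every polynomial $Q$ on $\mathbb R^K$ of degree at most $d$.*

*Proof.* Denote the right side of (7) by $\Lambda(Q)$. In this proof, probabilities refer to the directions. Condition on $G_1,\dots,G_l$, whose norms are at most $K$ with probability tending to one.

Let $G$ be standard normal in $\mathbb R^K$ and let $R$ be a polynomial of degree at most $d$. Its orthonormal Hermite expansion has at most $(K+1)^d$ terms, and each basis polynomial has modulus at most one at the origin. Hence
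$$
|R(0)|\le(K+1)^{d/2}\|R(G)\|_2,\qquad \|\partial_vR(G)\|_2\le d^{1/2}|v|\,\|R(G)\|_2 .
$$
Apply these bounds to $R(x)=Q(\sigma_jx)$, where $J\le j<2J$. For large $K$,
$$
|\Lambda(Q)|\le CJ^{bl}(Kd^{1/2})^l(K+1)^{d/2}\|Q(A_j)\|_2\le\tfrac12J^{bl+1}\|Q(A_j)\|_2 .
$$

Hypercontractivity gives $\|Q(A_j)\|_4\le3^{d/2}\|Q(A_j)\|_2$ (Janson, 1997, Theorem 5.10). By the Paley–Zygmund inequality, every $Q$ with $\Lambda(Q)=1$ therefore satisfies
$$
\mathbb P(A_j\in B_Q)\ge\tfrac12\,9^{-d},\qquad B_Q=\{x:Q(x)^2\ge J^{-2bl-2}\}.
$$
The sets $B_Q$ are nonnegativity sets of polynomials of degree at most $2d$. Their Vapnik–Chervonenkis dimension is thus at most $(K+1)^{2d}$, and
$$
\mathbb E\sup_Q\Big|\frac1J\sum_j\{\mathbf 1(A_j\in B_Q)-\mathbb P(A_j\in B_Q)\}\Big|\le C(K+1)^dJ^{-1/2}.
$$
This is Theorem 8.3.23 of Vershynin (2018), whose proof by symmetrization and chaining uses only independence.

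By Markov's inequality, outside an event of probability at most $C\{9(K+1)/K^2\}^d$, every $B_Q$ with $\Lambda(Q)=1$ contains some $A_j$. By homogeneity,
$$
|\Lambda(Q)|\le J^{bl+1}\max_j|Q(A_j)|\quad\text{for all }Q .
$$
The Hahn–Banach theorem in $\ell^\infty$ now gives the $c_j$. ∎

**Lemma A.3.** *Let $m_0,m_1\in L^2$, and put $\bar m_i=\mathbb E(m_i\mid S)$ and $\Delta_i=m_i-\bar m_i$. Let $\mathrm{TV}$ be the total variation distance between the laws of $n$ copies of $(V,S)$ in the two models $V=m_i(X)+\varepsilon_i$, $i=0,1$.*

*(a) There are errors with $\mathbb E(\varepsilon_i\mid X)=0$ and $\mathbb E\varepsilon_i^2\le1+\|m_{1-i}\|_2^2$ such that $\mathrm{TV}\le n\|\bar m_1-\bar m_0\|_1$.*

*(b) If both errors are standard normal and independent of $X$, then*
$$
\mathrm{TV}\le\min\{n\|\bar m_1-\bar m_0\|_1,\ n^{1/2}\|\bar m_1-\bar m_0\|_2\}+C\sum_{i=0}^1\{n\,\mathbb E\min(\Delta_i^2,\Delta_i^4)\}^{1/2}.
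$$

*Proof.* Let $N$ be standard normal and independent of everything else.

(a) Let $X'$ be a conditionally independent copy of $X$ given $S$, and put
$$
\varepsilon_i=m_{1-i}(X')-\bar m_{1-i}(S)+N .
$$
These errors have the stated moments. Given $S$, the pair $(X,X')$ is exchangeable. So in model $i$ the response has the conditional law of
$$
m_0(X)+m_1(X')+N-\bar m_{1-i}(S).
$$
The two conditional laws differ by a shift of a normal convolution. Their total variation distance is thus at most $|\bar m_1-\bar m_0|$. Integrate over $S$ and sum over the observations.

(b) Write $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. Let $\Delta$ be centered and independent of $N$. Put $\Delta'=\Delta\mathbf 1(|\Delta|\le1)$, and let $\Delta''$ be an independent copy of $\Delta'$. Then $\mathsf H^2(\Delta+N,\Delta'+N)\le2\mathbb P(|\Delta|>1)$. Bounding by the chi-square divergence,
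$$
\mathsf H^2(\Delta'+N,N)\le\mathbb Ee^{\Delta'\Delta''}-1\le(\mathbb E\Delta')^2+(\mathbb E\Delta'^2)^2 .
$$
Since $\mathbb E\Delta'=-\mathbb E\Delta\mathbf 1(|\Delta|>1)$, we obtain $\mathsf H^2(\Delta+N,N)\le C\,\mathbb E\min(\Delta^2,\Delta^4)$.

Apply this conditionally on $S$. For $n$ copies, total variation is at most $(n\mathsf H^2)^{1/2}$. The last term in (b) therefore bounds the cost of replacing each $m_i$ by $\bar m_i$. The two remaining models are normal shifts given $S$, and their distance is at most the first term. ∎

**Lemma A.4.** *Let $S=N_0+\sum_jT_j$ in $\mathbb R^K$, with independent summands. Suppose that $N_0\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, that each $T_j$ is centered compound Poisson, and that $\sum_j\mathbb E|T_j|^2<\infty$. If $\mathbb Eg(S)^2<\infty$, then $u(y)=\mathbb Eg(S+y)$ extends to an entire function on $\mathbb C^K$. Moreover, $u\equiv0$ only if $g=0$ a.e.*

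*Proof.* A normal change of measure gives
$$
u(y)=\mathbb E\big[g(S)\exp\{y^\top\Sigma^{-1}N_0-\tfrac12y^\top\Sigma^{-1}y\}\big]. \tag{8}
$$
By the Cauchy–Schwarz inequality, this converges absolutely and defines an entire function.

Suppose that $u\equiv0$. Write $T=\sum_{j\le J}T_j=T^\circ-\mathbb ET^\circ$, where $T^\circ$ is compound Poisson with a Lévy measure $\eta$ of finite mass $M$. Define
$$
\pi^{\pm}=e^{-M}\sum_{k\ge0}(\pm1)^k\eta^{*k}/k! .
$$
Then $\pi^+$ is the law of $T^\circ$, $|\pi^-|\le\pi^+$, and $\pi^+*\pi^-=e^{-2M}\delta_0$.

Adding an independent copy of $T^\circ$ doubles its intensity. This change has the square integrable likelihood ratio $2^ke^{-M}$, where $k$ is the number of jumps. Combining it with the change of measure in (8) gives $\int\mathbb E|g(S+y+t)|\,\pi^+(dt)<\infty$. By Fubini's theorem,
$$
0=\int u(y+t)\,\pi^-(dt)=e^{-2M}\,\mathbb Eg(S-T^\circ+y)\qquad\text{for all real }y.
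$$
Hence $\int g(x)f_J(x-y)\,dx=0$ for all $y$, where $f_J$ is the density of $S-T$.

Because $f_J$ is a normal mixture, $\log f_J(x)+\frac12x^\top\Sigma^{-1}x$ is convex. Let $f_S$ be the density of $S$. Two applications of Jensen's inequality give
$$
\log f_S(x)\ge\mathbb E\log f_J(x-T)\ge\log f_J(x)-\tfrac12\mathbb E\,T^\top\Sigma^{-1}T .
$$
Thus $f_J\le Cf_S$ uniformly in $J$. Also, $f_J$ converges pointwise to the density of $N_0$. Dominated convergence yields $\mathbb Eg(N_0+y)=0$ for all $y$. Uniqueness of the Laplace transform then gives $g=0$ a.e. ∎

## B Proof of theorems

**Proof of Theorem 3.1.** Suppose that $X$ is Gaussian and $H_0^h$ holds for some $h\ne 0$. The conditional mean of any element of $\mathcal L$ given $X^h$ is a multiple of $X^h$. Hence $\mathbb E(m^\perp\mid X^h)$ is such a multiple. It is also orthogonal to $X^h$, so it vanishes. If this happens on a set of positive $\mu$-measure, Lemma 2.1 gives $m^\perp=0$.

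Now suppose that $\xi_i$ is not normal. For bounded smooth $\phi$ with bounded derivative, integration by parts gives
$$
\mathbb E[s_j(\xi_j)\phi(\xi_j)]=\mathbb E\phi'(\xi_j),\qquad \mathbb E[\xi_i\phi(\xi_i)]=\mathbb E[\tau_i(\xi_i)\phi'(\xi_i)]. \tag{9}
$$
Put $\alpha_k=\lambda_k^{1/2}\langle h,e_k\rangle$. By independence and (9), every test function $g$ satisfies
$$
\mathbb E[m(X)g(X^h)]=\alpha_j\mathbb E[\tau_i(\xi_i)g'(X^h)]=\frac{\alpha_j}{\alpha_i}\,\mathbb E[\xi_ig(X^h)].
$$
This is $H_0^h$ with the stated slope. The condition $\alpha_i\neq0$ holds for $\mu$-almost every $h$.

It remains to show that $m$ is nonlinear. We have $\mathbb E\tau_i(\xi_i)=1$ and $\mathbb Es_j(\xi_j)=0$. Hence $w=\{\tau_i(\xi_i)-1\}s_j(\xi_j)$ is orthogonal to every score, and
$$
\mathbb E(mw)=\operatorname{Var}\{\tau_i(\xi_i)\}\,\mathbb Es_j(\xi_j)^2 .
$$
If $\tau_i$ were constant, the density of $\xi_i$ would solve $f'=-xf$ on its interval of positivity. Continuity would force that interval to be $\mathbb R$, and $\xi_i$ would be normal. Therefore $\mathbb E(mw)>0$ and $m\notin\mathcal L$. ∎

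**Proof of Theorem 3.2.** Almost surely, the following three properties hold:

- $\sum_j|A_j|^2<\infty$;
- the matrix $\Sigma=\omega^2\sum_jA_jA_j^\top$ is nonsingular;
- every unit vector is a limit point of the sequence $A_j/|A_j|$.

Fix such directions. Then $S$ has the form required by Lemma A.4. Let $g\in\mathcal T$, and expand $u(y)=\mathbb Eg(S+y)$ as $\sum_ku_k(y)$, with $u_k$ homogeneous of degree $k$.

Split $\xi_j$ into its normal part and its jump part. The regression of the normal part on $N_0$ is $\omega^2A_j^\top\Sigma^{-1}N_0$. By (8), this part contributes $\omega^2u_1(A_j)$ to $\mathbb E[\xi_jg(S)]$. The jump part is evaluated by the Mecke formula (Last and Penrose, 2018, Theorem 4.1), in which adding a jump $y$ shifts $S$ by $yA_j$. We obtain $\mathbb E[\xi_jg(S)]=U(A_j)$, where
$$
U(v)=\omega^2u_1(v)+\int y\{u(yv)-u(0)\}\,\nu(dy)=\sum_{k\ge1}\kappa_{k+1}u_k(v). \tag{10}
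$$
The function $U$ is entire, and it vanishes at every $A_j$.

Suppose that $U\not\equiv0$, and let $U_k$ be its first nonzero homogeneous part. Along a subsequence with $A_j/|A_j|\to v$, we have $0=U(A_j)/|A_j|^k\to U_k(v)$. Every unit vector $v$ occurs in this way, which is a contradiction. Hence $\kappa_{k+1}u_k=0$ for all $k\ge1$.

In case (i), $u$ is constant, and Lemma A.4 applied to $g-u(0)$ shows that $g$ is constant. In case (ii), $\kappa_{k+1}>0$ for odd $k$, so $u$ is even. Since $S$ is symmetric, Lemma A.4 applied to the odd part of $g$ shows that $g$ is even. Conversely, even functions belong to $\mathcal T$ by symmetry.

For the Lévy process, $X^h=\int_0^1H\,dX$ with $H(t)=\int_t^1h$. This is a nondegenerate normal variable plus one centered compound Poisson variable, so Lemma A.4 applies. The computation leading to (10) now gives
$$
\mathbb E[X(t)g(X^h)]=\int_0^tU\{H(v)\}\,dv .
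$$
If $g\in\mathcal T$, then $U$ vanishes on the range of $H$. This range is a nondegenerate interval when $h\ne0$. Hence $U\equiv0$, and we conclude as before. ∎

**Proof of Corollary 3.1.** By Theorem 3.2, $\mathbb E(r\mid S)$ is orthogonal to $\mathcal T$. Given $\delta>0$, there is therefore $\rho\in\mathcal H$ with $\|\mathbb E(r-X^\rho\mid S)\|_2\le\delta$.

Apply Lemma A.3(b) with $m_0=tn^{-1/2}X^\rho$ and $m_1=tn^{-1/2}r$. For large $n$ the first model belongs to $\mathcal P(0)$. By dominated convergence, $n\,\mathbb E\min(\Delta_i^2,\Delta_i^4)\to0$. Hence $\liminf_n R^N_{n,K}(tn^{-1/2}r)\ge1-t\delta$, and $\delta$ is arbitrary. ∎

**Proof of Theorem 3.3(i).** By Lemma 2.1, $\bar r=\mathbb E(r^\perp\mid X^h)$ is nonzero for almost every $h$. It is orthogonal to $X^h$. Put
$$
g=\bar r\,\mathbf 1(|\bar r|\le M)-c_M\operatorname{sign}(X^h),
$$
with $c_M$ chosen so that $\mathbb E(gX^h)=0$. Then $c_M\to0$ as $M\to\infty$, so $\gamma=\mathbb E(gr^\perp)>0$ for large $M$.

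Since $X$ is Gaussian, $g$ is orthogonal to all of $\mathcal L$. Thus $Vg$ has mean $0$ under $\mathcal P(0)$ and mean $\theta_n\gamma$ under $\mathcal P(\theta_nr)$. Its variance is uniformly bounded. Reject when its sample mean exceeds $\theta_n\gamma/2$, and apply Chebyshev's inequality. ∎

**Proof of Theorem 3.3(ii).** A non-normal law with exponential moments has a nonzero cumulant of order at least three, so $l$ exists. Since $l\ge2$ and $s(\xi)$ is centered and nonzero, $r_0$ is nonzero and orthogonal to $\mathcal L$. Put
$$
d=\Big\lceil4(bl+1)+\sqrt{2\log n/\log K}\Big\rceil,\qquad J=K^{4d}.
$$
For large $n$ we have $l\le d\le K$, $K^{-d^2}\le n^{-2}$ and $\log J\le CL_{n,K}$.

*Step 1: smoothness of the projected law.* Divide the first $4K(d+1)$ indices into $d+1$ blocks of size $4K$. For each block $I$, the matrix $(G_i)_{i\in I}$ has smallest singular value at least $\sqrt K/2$, except with probability $e^{-K/8}$ (Davidson and Szarek, 2001, Theorem II.13). By Gaussian concentration, $\max_{j<2J}|G_j|\le K$ with probability tending to one. We work on the intersection of these events and the event of Lemma A.2.

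For each block $I$, any $v\in\mathbb R^K$ can be written as $\sum_{i\in I}\gamma_iG_i$ with $\sum_i|\gamma_i|\le4|v|$. Since $\sigma_i^{-1}\le CK^{2b}$ on all blocks, it follows that
$$
v=\sum_{i\in I}\gamma_i'A_i,\qquad \sum_{i\in I}|\gamma_i'|\le CK^{2b}|v| . \tag{11}
$$

Let $g$ be a test function with $|g|\le1$. For $J\le j<2J$, define
$$
\phi_j(x)=\mathbb Eg(S-A_j\xi_j+xA_j).
$$
Its $(d+1)$st derivative is the expectation of $\partial_{A_j}^{d+1}g$. Expand each of the $d+1$ derivatives by (11), using a different block for each. By the first identity in (9), each $\partial_{A_i}$ can then be replaced by the factor $s(\xi_i)$. As $|A_j|\le CJ^{-b}K$, we get
$$
\sup|\phi_j^{(d+1)}|\le(CK^{2b+1}J^{-b})^{d+1}.
$$
Lemma A.1, together with $K^4\le J^{1/2}$ and $b>1$, now gives for large $n$
$$
|\mathbb E[\xi_jg(S)]-Q_g(A_j)|\le J^{-(d+1)/2},\qquad Q_g(v)=\sum_{k=1}^d\frac{\kappa_{k+1}}{k!}\,\mathbb E\,\partial_v^kg(S). \tag{12}
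$$

*Step 2: a slope that imitates $r_0$.* The function $Q_g$ is a polynomial of degree at most $d$. Only its part of degree $l$ contributes to an $l$th derivative at zero. Using (9) again,
$$
\partial_{A_1}\cdots\partial_{A_l}Q_g(0)=\kappa_{l+1}\,\mathbb E\,\partial_{A_1}\cdots\partial_{A_l}g(S)=\kappa_{l+1}\,\mathbb E[r_0\,g(S)].
$$
Take the $c_j$ of Lemma A.2, which do not depend on $g$, and put
$$
\rho_0=\kappa_{l+1}^{-1}\sum_{J\le j<2J}c_j\lambda_j^{-1/2}e_j .
$$
Then $\|\rho_0\|\le J^B$ for large $n$, where $B=bl+a+1$. By (7) and (12),
$$
|\mathbb E[(r_0-X^{\rho_0})g(S)]|\le CJ^{bl+1-(d+1)/2}\le J^{-d/4}=K^{-d^2}\le n^{-2}.
$$
Taking the supremum over $g$ yields
$$
\|\mathbb E(r_0-X^{\rho_0}\mid S)\|_1\le n^{-2}. \tag{13}
$$

*Step 3: the testing bounds.* Choose $C_0$ so that $\exp(-C_0L_{n,K})\le J^{-B-1}$. Put $m_0=\theta_nX^{\rho_0}$ and $m_1=\theta_nr_0$. The slope of $m_0$ has norm at most $1/J$, and $\|m_0\|_2,\|m_1\|_2\le1$ for large $n$. The two models of Lemma A.3(a) thus belong to $\mathcal P(0)$ and $\mathcal P(\theta_nr_0)$. By (13), $R_{n,K}(\theta_nr_0)\ge1-1/n$.

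For normal errors, multiply $m_0$ and $m_1$ by $n^{-1/4}$. Since $\|X^{\rho_0}\|_4\le C\|\rho_0\|$ and $r_0\in L^4$, we have $n\,\mathbb E\Delta_i^4\le CJ^{-4}\to0$. Lemma A.3(b) and (13) complete the proof. ∎

**Proof of Theorem 3.3(iii).** By discarding directions, we may assume that $K\le n^{1/\{30(b+2)\}}$. This changes $L_{n,K}$ by at most a constant factor. Let $d$ be the largest odd integer with
$$
(b+2)d^2\log K\le\tfrac56\log n,
$$
and put $J=\lfloor K^{d/5}\rfloor$. Then
$$
5\le d\le K^{1/2},\qquad J\ge K,\qquad \log J\le K^{1/2},\qquad \log J\asymp L_{n,K}.
$$
All statements below hold on events for the directions whose probability tends to one.

*Step 1: a weight correlated with $r$.* Suppose that $r$ depends on $\xi_1,\dots,\xi_k$. Choose a bounded Lipschitz function $F$ with $\mathbb E[F(\xi_1,\dots,\xi_k)r^\perp]=2$.

Let $w_1,\dots,w_k$ be the basis of $E=\operatorname{span}(G_1,\dots,G_k)$ dual to $A_1,\dots,A_k$. Then $|w_i|^2=O_{\mathbb P}(1/K)$. The variable $\hat\xi_i=\langle w_i,S\rangle$ equals $\xi_i$ plus a centered remainder. This remainder is independent of $\xi_1,\dots,\xi_k$ and has variance $O_{\mathbb P}(1/K)$. Define
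$$
g_0=F(\hat\xi)-\sum_{i\le k}\mathbb E[F(\hat\xi)\xi_i]\,\hat\xi_i,\qquad t_j=\mathbb E(g_0\xi_j).
$$
Then $t_j=0$ for $j\le k$, $\|g_0\|_6\le C$, and
$$
\mathbb E(g_0r)=\mathbb E[F(\hat\xi)r^\perp]\ge1 .
$$
Bessel's inequality gives $\sum_jt_j^2\le C$.

*Step 2: correction terms.* For $k<i\le J$, let $G_i'$ be the projection of $G_i$ on $E^\perp$. Put
$$
v_i=G_i'/|G_i'|^2,\qquad \gamma_{ij}=\langle v_i,G_j\rangle .
$$
Thus $\gamma_{ii}=1$, and $\gamma_{ij}=0$ for $j\le k$. Gaussian tail bounds and $\log J\le K^{1/2}$ give
$$
|v_i|^2\le2/K,\qquad |\gamma_{ij}|\le4K^{-1/4}\quad(k<i,j\le J,\ i\ne j). \tag{14}
$$
We also have $K^{-1}\sum_{j>J}\sigma_j^2|G_j|^2\le1$. Hence the variables
$$
W_i=\langle v_i,S\rangle=\sum_{j>k}\sigma_j\gamma_{ij}\xi_j
$$
have variances bounded uniformly in $i$.

Let $P_i$ be $d!$ times the coefficient of $z^d$ in $e^{zW_i}/\mathbb Ee^{zW_i}$. This is the Appell polynomial of degree $d$ in $W_i$, and so a function of $S$. It is centered and independent of $\xi_1,\dots,\xi_k$. Since $\mathbb E(\xi_je^{zW_i})/\mathbb Ee^{zW_i}=\psi'(z\sigma_j\gamma_{ij})$,
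$$
\mathbb E(\xi_jP_i)=\kappa_{d+1}(\sigma_j\gamma_{ij})^d . \tag{15}
$$
We have $|\psi(z)|\le|z|^2$ near zero. So there is a fixed $z_0>0$ such that $|\mathbb Ee^{zW_i}|\ge1/2$ on $|z|=z_0$ and $\mathbb Ee^{6z_0|W_i|}\le C$. Cauchy's estimate then gives $\|P_i\|_6\le C^dd!$.

*Step 3: cancellation of the first $J$ scores.* By (14), the matrix $(\gamma_{ij}^d)_{k<i,j\le J}$ has unit diagonal, and its off-diagonal absolute column sums are at most $J(4K^{-1/4})^d\le1/2$. The system
$$
\sum_{k<i\le J}y_i\gamma_{ij}^d=t_j\sigma_j^{-d},\qquad k<j\le J,
$$
therefore has a solution with $\max_i|y_i|\le(CJ^b)^d$. Put
$$
g_1=\kappa_{d+1}^{-1}\sum_iy_iP_i,\qquad g=g_0-g_1 .
$$
By (15), $\mathbb E(g\xi_j)=0$ for all $j\le J$. By independence, $\mathbb E(gr)=\mathbb E(g_0r)\ge1$. Since $d+1$ is even, (B3) gives
$$
\|g_1\|_6\le J(CdJ^b)^d\le J^{(b+2)d}\le n^{1/6}. \tag{16}
$$

*Step 4: the remaining scores.* For $j>J$ we have $\sigma_j\le CJ^{-b}$. By (15),
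$$
|\mathbb E(g_1\xi_j)|\le B_j,\qquad B_j=C^d\sum_{k<i\le J}|\gamma_{ij}|^d .
$$
Given $G_1,\dots,G_J$ satisfying (14), each $\gamma_{ij}$ is centered normal with variance at most $2/K$. The conditional mean of $B_j^2$ over $G_j$ is thus at most
$$
C^{2d}J^2(4d/K)^d\le(4C^2K^{-1/10})^d\le1 .
$$
As $\sum_{j>J}\lambda_j\le CJ^{1-a}$, Markov's inequality gives $\sum_{j>J}\lambda_jB_j^2\le J^{(1-a)/2}$. Also $\sum_{j>J}\lambda_jt_j^2\le CJ^{-a}$. Therefore
$$
\sup_{\|\rho\|\le1}|\mathbb E(gX^\rho)|\le CJ^{-(a-1)/4}. \tag{17}
$$

*Step 5: the test.* Reject when $n^{-1}\sum_iV_i\,g(S_i)>\theta_n/2$. By (17), the mean of this statistic is at most $CJ^{-(a-1)/4}$ under $\mathcal P(0)$. Under $\mathcal P(\theta_nr)$ it is at least $\theta_n-CJ^{-(a-1)/4}$.

By Hölder's inequality and (16), $\|Vg\|_{3/2}\le\|V\|_2\|g\|_6\le Cn^{1/6}$ in both classes. For independent centered variables $U_i$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iU_i|^{3/2}\le2\sum_i\mathbb E|U_i|^{3/2}$. The statistic therefore deviates from its mean by at most $Cn^{-1/6}$ in $L^{3/2}$.

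Since $\log J\asymp L_{n,K}\le\log n$, a sufficiently small $c_0$ ensures that
$$
J^{-(a-1)/4}+n^{-1/6}=o(\theta_n).
$$
Both error probabilities then tend to zero, uniformly over the two classes. ∎
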